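\documentclass[11pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{notation}{Notation}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Viscosity Property in a\\
Stochastic Model of Public Debt Management}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We revisit the debt management problem of Brachetta and Ceci, in which
fiscal policy acts on the drift of the debt-to-GDP ratio and an exogenous
factor drives the interest rate and GDP growth. We give a short,
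self-contained proof of their main result: the value function is a continuous
viscosity solution of the Hamilton-Jacobi-Bellman equation. The hypotheses are
theirs. The factor is a diffusion with Lipschitz coefficients, the two rates
are bounded, the cost is nonnegative with power growth, rates and cost are
continuous in the state uniformly in the policy, and the discount rate is
large enough. We bracket the solution of a discrete Bellman equation between
two Euler schemes, one driven by the Brownian increment of the current period
and one by that of the next period. Both schemes converge uniformly over all
policies. The proof needs no continuous-time dynamic programming principle, no
comparison principle, no stopping times and no approximation of policies by
step processes.
\end{abstract}

\noindent\textbf{\textit{Keywords:}} Stochastic control; debt-to-GDP ratio;
viscosity solution; Euler scheme.\\
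\textbf{\textit{JEL Classification codes:}} C02, C61, H63.

\section{Introduction}

A government that runs a surplus repays part of its debt, but it may also slow
down the economy, so that the net effect on the debt-to-GDP ratio can have
either sign. In early stochastic control models of public debt, such as
\cite{CH,Ferrari}, growth does not react to fiscal policy. Brachetta and Ceci
\cite{BC} introduced a model in which it does, and in which the interest rate
and the growth rate depend on a common stochastic factor. A variant without
the factor is solved explicitly in \cite{CS}.

The main result of \cite{BC}, Theorem 5.1 there, states that the value
function is a viscosity solution of the Hamilton-Jacobi-Bellman (HJB)
equation. Its proof has three parts: continuity of the value function, the
dynamic programming principle (DPP) at stopping times, and an application of
It\^o's formula for each of the two viscosity inequalities. The DPP is quoted
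from \cite[Theorem 3.3.1]{Pham}, and it carries most of the difficulty. To
prove it one must condition an arbitrary policy on the past and paste together
nearly optimal policies. The conditioning step alone is the subject of
\cite{CTT}.

Several other routes to results of this kind are known. In \cite{ET,FZ} the
DPP is obtained by measurable selection on a canonical space. The weak DPP of
\cite{BT} dispenses with the selection theorem but retains conditioning and
pasting. The stochastic Perron method \cite{BS} avoids the DPP, but it
identifies the value function through a comparison principle. Such a principle
would need a separate proof here, since the drift is merely continuous. Krylov
\cite[Section 3.2]{Krylov} approximates every control by step processes,
proves that the cost is continuous with respect to the control, and deduces
the DPP from its discrete version. Nisio's semigroup construction, for which
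see \cite{NR}, also rests on step controls.

Our contribution is a proof of the theorem of \cite{BC}, under the same
hypotheses, that uses none of these tools. In a discrete-time problem the
decision for a period is taken before the noise of that period is seen. A
continuous-time policy does not respect this order, because it reacts during
the period. We leave the policy as it is and drive the Euler scheme with the
Brownian increment of the \emph{next} period. Every admissible policy then
respects the order, and the discrete Bellman inequality applies to it at once.
Since the policy does not act on the volatility, the shift changes the cost by
an amount that vanishes uniformly over all policies. This one estimate gives
both the convergence of the discrete values and the continuity of their limit.
The two viscosity inequalities then follow from a single computation with a
quadratic polynomial. From stochastic calculus we need only the solutions of
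the two state equations and the It\^o isometry.

The closest earlier work is that of Krylov and the literature on time
discretization of control problems \cite{CD,CF,BGS}, from which we take the
discrete Bellman equation. The limit at extremum points in Section
\ref{sec:char} is the argument of Barles and Souganidis \cite{BaSo}, without
its comparison step. Comparing two information patterns through a delay of one
period is an old idea in deterministic differential games \cite{VL,Friedman}.
The step for which we know no earlier source is the use of shifted Brownian
increments to bracket the discrete value (Proposition \ref{prop:bracket}).

Sections \ref{sec:model} and \ref{sec:problem} set out the model and the
control problem. Section \ref{sec:discrete} studies the discretized problem,
and Section \ref{sec:char} states and proves the theorem.

\section{Model formulation}\label{sec:model}

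Let $(\Omega,\mathcal F,\mathbb P)$ be a complete probability space with a
filtration $\mathbb F=\{\mathcal F_t\}_{t\ge0}$ satisfying the usual
conditions. Let $B=(W,W^Z)$ be a two-dimensional $\mathbb F$-Brownian motion
whose components are standard and have correlation $\rho\in[-1,1]$. The
filtration may be larger than the one generated by $B$. The debt-to-GDP ratio
$X$ and the factor $Z$ evolve according to
\begin{equation}\label{eq:state}
\begin{cases}
dX_t=X_t\bigl[(r(Z_t)-g(Z_t,u_t)-u_t)\,dt+\sigma\,dW_t\bigr], & X_0=x>0,\\
dZ_t=b_Z(Z_t)\,dt+\sigma_Z(Z_t)\,dW^Z_t, & Z_0=z\in\R.
\end{cases}
\end{equation}
Here $\sigma>0$, $r$ is the interest rate and $g$ is the GDP growth rate. The
fiscal policy $u_t$ is the primary surplus per unit of debt. It takes values
in $U=[-U_1,U_2]$, where $U_1,U_2>0$.

We call a function $G(y,a)$ \emph{continuous in $y$ uniformly in $a$} if
$\sup_{a\in U}|G(y',a)-G(y,a)|\to0$ as $y'\to y$, for every $y$. By
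compactness, this convergence is uniform for $y$ in compact sets.

\begin{assumption}\label{ass:model}
The coefficients satisfy the following conditions:
\begin{itemize}
\item $b_Z$ and $\sigma_Z$ are Lipschitz continuous;
\item $r$ is continuous and $0<r\le R$ for a constant $R$;
\item $g\colon\R\times U\to\R$ is Borel, continuous in $z$ uniformly in
$a\in U$, and $\bar g_1\le g\le\bar g_2$ for constants $\bar g_1<0<\bar g_2$.
\end{itemize}
\end{assumption}

An equation with Lipschitz coefficients and a deterministic initial value has
a unique strong solution, with second moments bounded on bounded time
intervals \cite[Theorems 5.2.5 and 5.2.9]{KS}. Hence $Z$ is well defined, and
the It\^o isometry gives
\begin{equation}\label{eq:Zincr}
\E|Z_t-Z_s|^2\le K_{T,z}\,|t-s|,\qquad s,t\in[0,T].
\end{equation}
The equation for $X$ is linear. With $b(z,a)=r(z)-g(z,a)-a-\sigma^2/2$, which
is a bounded function, its solution is $X_t=e^{\xi_t}$, where
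\begin{equation}\label{eq:xi}
\xi_t=\xi+\int_0^t b(Z_s,u_s)\,ds+\sigma W_t,\qquad \xi=\log x.
\end{equation}
The upper bound $b\le R-\bar g_1+U_1-\sigma^2/2$ shows that, for every policy
and every $p>0$,
\begin{equation}\label{eq:moment}
\E\,e^{p\xi_t}\le e^{p\xi+\lambda_pt},\qquad
\lambda_p=p(R-\bar g_1+U_1)+\tfrac12p(p-1)\sigma^2.
\end{equation}

\section{Problem formulation}\label{sec:problem}

\begin{definition}[Admissible policies]
The set $\mathcal U$ consists of all $\mathbb F$-predictable processes with
values in $U$.
\end{definition}

Given a running cost $f$ and a discount rate $\lambda>0$, the government's
value function is
\begin{equation}\label{eq:value}
v(x,z)=\inf_{u\in\mathcal U}\E\int_0^{\infty}e^{-\lambda t}f(X_t,Z_t,u_t)\,dt,
\qquad (x,z)\in(0,\infty)\times\R.
\end{equation}

\begin{assumption}\label{ass:cost}
The cost $f\colon(0,\infty)\times\R\times U\to\R$ is Borel, and continuous in
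$(x,z)$ uniformly in $a\in U$. There are $C,m>0$ such that
\[
0\le f(x,z,a)\le C(1+x^m)\qquad\text{and}\qquad\lambda>\lambda_m.
\]
\end{assumption}

Assumptions \ref{ass:model} and \ref{ass:cost} collect the hypotheses of
\cite[Theorem 5.1]{BC}, and they are in force from now on. They do not require
$f$ or $g$ to be continuous in $a$. By \eqref{eq:moment}, every policy has
finite cost.

\begin{notation}
We work in the variable $y=(\xi,z)\in\R^2$ and write $Y_t=(\xi_t,Z_t)$,
\[
\mu(y,a)=\bigl(b(z,a),b_Z(z)\bigr),\qquad
\Sigma(y)=\operatorname{diag}\bigl(\sigma,\sigma_Z(z)\bigr),\qquad
F(y,a)=f(e^\xi,z,a),
\]
\[
J(y,u)=\E\int_0^\infty e^{-\lambda t}F(Y_t,u_t)\,dt,\qquad
V(y)=\inf_{u\in\mathcal U}J(y,u)=v(e^\xi,z).
\]
Both $\mu$ and $F$ are continuous and locally bounded in $y$, uniformly in
$a$. The letter $K$ denotes constants that may change from line to line and
depend neither on the time step $h$ nor on the policy.
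\end{notation}

\section{Properties of the discretized problem}\label{sec:discrete}

Fix $h\in(0,1]$ and truncate the cost by setting $F_h=\min\{F,h^{-1/2}\}$. A
\emph{plan} is a Borel function $\alpha\colon(0,h]\to U$, that is, a schedule
for one period. It need not be constant. For $w$ in the space
$\mathcal C_b(\R^2)$ of bounded continuous functions, put
\begin{align*}
\Delta(y,\alpha)&=\int_0^h\mu(y,\alpha_s)\,ds+\Sigma(y)B_h,\\
Q^\alpha w(y)&=\int_0^hF_h(y,\alpha_s)\,ds
+e^{-\lambda h}\,\E\,w\bigl(y+\Delta(y,\alpha)\bigr).
\end{align*}

\begin{prop}\label{prop:bellman}
There is a unique $V_h\in\mathcal C_b(\R^2)$ such that
\begin{equation}\label{eq:bellman}
V_h=\inf_\alpha Q^\alpha V_h.
\end{equation}
Moreover, each $Q^\alpha V_h$ is continuous, and $\|V_h\|_\infty\le Kh^{-1/2}$.
\end{prop}

\begin{proof}
Take $w\in\mathcal C_b(\R^2)$, $y_n\to y$ and arbitrary plans $\alpha^n$. At
each sample point, $\Delta(y,\alpha^n)$ is bounded in $n$ and
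$\Delta(y_n,\alpha^n)-\Delta(y,\alpha^n)\to0$. Since $w$ is uniformly
continuous on bounded sets, dominated convergence gives
$Q^{\alpha^n}w(y_n)-Q^{\alpha^n}w(y)\to0$. So the functions $Q^\alpha w$ are
equicontinuous, and $w\mapsto\inf_\alpha Q^\alpha w$ maps $\mathcal C_b(\R^2)$
into itself. This map is a contraction with constant $e^{-\lambda h}$, and its
fixed point satisfies $(1-e^{-\lambda h})\|V_h\|_\infty\le h^{1/2}$.
\end{proof}

We now attach two Euler schemes to each policy $u\in\mathcal U$. For
$\theta\in\{0,1\}$ let $t_k=(k+\theta)h$, and define
$\hat Y_k=(\hat\xi_k,\hat Z_k)$ by $\hat Y_0=y$ and
\begin{equation}\label{eq:euler}
\hat Y_{k+1}=\hat Y_k+\int_{kh}^{(k+1)h}\mu(\hat Y_k,u_s)\,ds
+\Sigma(\hat Y_k)\,(B_{t_{k+1}}-B_{t_k}).
\end{equation}
The corresponding cost is
\begin{equation}\label{eq:eulercost}
J_h^\theta(y,u)=\E\sum_{k\ge0}e^{-\lambda kh}c_k,\qquad
c_k=\int_{kh}^{(k+1)h}F_h(\hat Y_k,u_s)\,ds.
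\end{equation}
Thus $\theta=0$ uses the Brownian increment of the current period, and
$\theta=1$ uses that of the next one.

\begin{prop}\label{prop:bracket}
For every $y\in\R^2$,
\[
\inf_{u\in\mathcal U}J_h^0(y,u)\le V_h(y)\le\inf_{u\in\mathcal U}J_h^1(y,u).
\]
\end{prop}

\begin{proof}
Let $u^{(k)}$ be the random plan $s\mapsto u_{kh+s}$. Suppose that, for every
$k$,
\begin{equation}\label{eq:known}
\hat Y_k,\quad c_k\quad\text{and}\quad\int_{kh}^{(k+1)h}\mu(\hat Y_k,u_s)\,ds
\quad\text{are $\mathcal F_{t_k}$-measurable.}
\end{equation}
The increment $B_{t_{k+1}}-B_{t_k}$ is independent of $\mathcal F_{t_k}$ and
has the law of $B_h$, so
\[
\E\bigl[c_k+e^{-\lambda h}V_h(\hat Y_{k+1})\bigm|\mathcal F_{t_k}\bigr]
=Q^{u^{(k)}}V_h(\hat Y_k).
\]
Multiply by $e^{-\lambda kh}$, take expectations and sum over $k$. Since $V_h$
is bounded, we obtain
\begin{equation}\label{eq:telescope}
J_h^\theta(y,u)-V_h(y)=\sum_{k\ge0}e^{-\lambda kh}\,
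\E\bigl[Q^{u^{(k)}}V_h(\hat Y_k)-V_h(\hat Y_k)\bigr].
\end{equation}

If $\theta=1$, then $t_k=(k+1)h$, and \eqref{eq:known} holds for \emph{every}
$u\in\mathcal U$ by induction on $k$. All terms of the sum are nonnegative by
\eqref{eq:bellman}. This proves the second inequality.

Now let $\theta=0$ and $\varepsilon>0$. The open sets
$\{Q^\alpha V_h<V_h+\varepsilon\}$ cover $\R^2$, so countably many of them do,
say those given by $\alpha^1,\alpha^2,\dots$ Let $i(y)$ be the index of the
first of these sets that contains $y$; this is a Borel function. Put $u_0=0$
and define, recursively together with \eqref{eq:euler},
\[
u_{kh+s}=\alpha_s^{i(\hat Y_k)},\qquad 0<s\le h.
\]
By induction $\hat Y_k$ is $\mathcal F_{kh}$-measurable, so $u$ is predictable
and \eqref{eq:known} holds. By \eqref{eq:telescope},
$J_h^0(y,u)\le V_h(y)+\varepsilon/(1-e^{-\lambda h})$. Letting
$\varepsilon\to0$ proves the first inequality.
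\end{proof}

The next result shows that the choice of $\theta$ does not matter in the limit.

\begin{prop}\label{prop:conv}
For $\theta\in\{0,1\}$ and $y\in\R^2$,
\[
\sup_{u\in\mathcal U}\bigl|J_h^\theta(y',u)-J(y,u)\bigr|\to0
\qquad\text{as }(h,y')\to(0,y).
\]
\end{prop}

\begin{proof}
All limits are taken along a sequence of triples $(h,y',u)$ with
$(h,y')\to(0,y)$ and $u\in\mathcal U$ arbitrary. The scheme $\hat Y$ starts
from $y'=(\xi',z')$, the process $Y$ starts from $y=(\xi,z)$, and both use the
same $u$. Write $k(t)=\lfloor t/h\rfloor$, so that $|t_{k(t)}-t|\le h$.

We begin with the factor, which does not depend on $u$. We have
\[
\hat Z_k-Z_{t_k}=z'-Z_{t_0}+\sum_{j<k}\int_{t_j}^{t_{j+1}}
\Bigl\{\bigl[b_Z(\hat Z_j)-b_Z(Z_s)\bigr]ds
+\bigl[\sigma_Z(\hat Z_j)-\sigma_Z(Z_s)\bigr]dW_s^Z\Bigr\}.
\]
Let $e_k=\E|\hat Z_k-Z_{t_k}|^2$. For $t_k$ in a bounded interval, the
Cauchy-Schwarz inequality, the It\^o isometry and \eqref{eq:Zincr} give
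$e_k\le K(|z'-z|^2+h+h\sum_{j<k}e_j)$. By Gronwall's lemma,
$e_k\le K(|z'-z|^2+h)$. Hence $\hat Z_{k(t)}\to Z_t$ in $L^2$ for every $t$.

Next fix $t$ and let $k=k(t)$. Summing \eqref{eq:euler} gives
\begin{equation}\label{eq:xihat}
\hat\xi_k=\xi'+\int_0^{kh}b(\hat Z_{k(s)},u_s)\,ds+\sigma(W_{t_k}-W_{t_0}).
\end{equation}
The function $b$ is bounded, and continuous in $z$ uniformly in $a$. Comparing
\eqref{eq:xihat} with \eqref{eq:xi}, we get $\hat\xi_k-\xi_t\to0$ in $L^1$ by
dominated convergence. Thus $\hat Y_k-Y_t\to0$ in probability, while $|Y_t|$
is bounded by $|\xi|+t\|b\|_\infty+\sigma|W_t|+|Z_t|$ whatever the policy. On
each compact set, $F$ is uniformly continuous in $y$ uniformly in $a$, and
$F_h=F$ for small $h$. Therefore
\[
D_t:=e^{-\lambda kh}F_h(\hat Y_k,u_t)-e^{-\lambda t}F(Y_t,u_t)\to0
\qquad\text{in probability.}
\]

Finally, \eqref{eq:xihat} gives $\E e^{p\hat\xi_k}\le e^{p\xi'+\lambda_pkh}$,
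just as in \eqref{eq:moment}. With $p=2m$, these two bounds show that $D_t$ is
bounded in $L^2$ for fixed $t$, so $\E|D_t|\to0$. With $p=m$, they give
$\E|D_t|\le K(e^{-\lambda t}+e^{-(\lambda-\lambda_m)t})$ for all $t\ge0$. By
dominated convergence,
$J_h^\theta(y',u)-J(y,u)=\int_0^\infty\E D_t\,dt\to0$.
\end{proof}

\begin{corollary}\label{cor:conv}
The function $V$ is continuous, and $V_h\to V$ locally uniformly as $h\to0$.
\end{corollary}

\begin{proof}
Fix $y$ and $\varepsilon>0$. By Propositions \ref{prop:bracket} and
\ref{prop:conv}, there is $\delta>0$ such that $|V_h(y')-V(y)|\le\varepsilon$
whenever $h<\delta$ and $|y'-y|<\delta$. In particular $V_h\to V$ pointwise.
Letting $h\to0$ gives $|V(y')-V(y)|\le\varepsilon$ for $|y'-y|<\delta$. Hence
$V$ is continuous, and $|V_h-V|\le2\varepsilon$ near $y$ for $h<\delta$.
\end{proof}

\begin{remark}
Equation \eqref{eq:bellman} involves $B$ only through the law of $B_h$. So the
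corollary also shows that $v$ does not depend on the probability space or on
the filtration.
\end{remark}

\section{Characterization of the value function}\label{sec:char}

For $a\in U$ and $\varphi\in\mathcal C^2((0,\infty)\times\R)$, let
\[
\mathcal L^a\varphi=x[r(z)-g(z,a)-a]\varphi_x+b_Z(z)\varphi_z
+\tfrac12\sigma^2x^2\varphi_{xx}+\rho\sigma x\sigma_Z(z)\varphi_{xz}
+\tfrac12\sigma_Z(z)^2\varphi_{zz}.
\]
The HJB equation of problem \eqref{eq:value} is
\begin{equation}\label{eq:HJB}
\inf_{a\in U}\{\mathcal L^av(x,z)+f(x,z,a)\}-\lambda v(x,z)=0,
\qquad (x,z)\in(0,\infty)\times\R.
\end{equation}

\begin{definition}\label{def:visc}
A continuous function $w$ on $(0,\infty)\times\R$ is a \emph{viscosity
solution} of \eqref{eq:HJB} if, for every
$\varphi\in\mathcal C^2((0,\infty)\times\R)$, the quantity
\[
\inf_{a\in U}\{\mathcal L^a\varphi(x,z)+f(x,z,a)\}-\lambda w(x,z)
\]
is nonnegative at every local maximum point of $w-\varphi$ and nonpositive at
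every local minimum point of $w-\varphi$.
\end{definition}

\begin{remark}
The definition in \cite{BC} uses global extrema and has $\lambda\varphi$ in
place of $\lambda w$. It must be read with $\varphi=w$ at the extremum point,
as in the proof given there, since otherwise one could add any constant to
$\varphi$. Read in this way, it is implied by Definition \ref{def:visc}.
\end{remark}

\begin{theorem}[Brachetta and Ceci]\label{thm:main}
Under Assumptions \ref{ass:model} and \ref{ass:cost}, the value function $v$
in \eqref{eq:value} is continuous and is a viscosity solution of
\eqref{eq:HJB}.
\end{theorem}

\begin{proof}
Continuity is given by Corollary \ref{cor:conv}. Let $\varphi$ be a test
function and put $\phi(\xi,z)=\varphi(e^\xi,z)$. By the chain rule,
\[
\mathcal L^a\varphi(e^\xi,z)=\mathcal A^a\phi(y)
:=\mu(y,a)\cdot\nabla\phi(y)
+\tfrac12\operatorname{tr}\bigl(\Gamma(y)\nabla^2\phi(y)\bigr),
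\]
where $\Gamma(y)$ is the covariance matrix of $\Sigma(y)B_1$. So we may work
with $V$, $\phi$ and $\mathcal A^a$.

Suppose that $V-\phi$ has a local maximum at $\bar y$. Fix $\varepsilon>0$,
and let $q$ be the second-order Taylor polynomial of $\phi$ at $\bar y$ plus
$\varepsilon|y-\bar y|^2$. For some $\delta>0$, the point $\bar y$ is then the
only maximizer of $V-q$ on the ball $\{|y-\bar y|\le2\delta\}$. Let $y_h$
maximize $V_h-q$ on this ball. By Corollary \ref{cor:conv}, $y_h\to\bar y$ and
$V_h(y_h)\to V(\bar y)$. For small $h$ we have $|y_h-\bar y|\le\delta$ and
$F_h(y_h,\cdot)=F(y_h,\cdot)$, and
\begin{equation}\label{eq:touch}
V_h(y_h+d)-V_h(y_h)\le q(y_h+d)-q(y_h)+Kh^{-1/2}|d|^4
\qquad\forall d\in\R^2.
\end{equation}
Indeed, for $|d|\le\delta$ this follows from the choice of $y_h$. For
$|d|>\delta$ it holds because $\|V_h\|_\infty\le Kh^{-1/2}$ and $q$ is
quadratic.

The vector $\Delta=\Delta(y_h,\alpha)$ is Gaussian, with mean
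$\int_0^h\mu(y_h,\alpha_s)\,ds=O(h)$ and covariance $h\Gamma(y_h)$. Hence,
uniformly in $\alpha$,
\begin{equation}\label{eq:gauss}
\E|\Delta|^4=O(h^2),\qquad
\E\,q(y_h+\Delta)-q(y_h)=\int_0^h\mathcal A^{\alpha_s}q(y_h)\,ds+O(h^2).
\end{equation}
Multiply \eqref{eq:bellman} at $y_h$ by $e^{\lambda h}$, subtract $V_h(y_h)$,
and use \eqref{eq:touch} and \eqref{eq:gauss}:
\begin{align}
(e^{\lambda h}-1)V_h(y_h)
&=\inf_\alpha\Bigl\{e^{\lambda h}\int_0^hF(y_h,\alpha_s)\,ds
+\E\,V_h(y_h+\Delta)-V_h(y_h)\Bigr\}\notag\\
&\le\inf_\alpha\int_0^h
\bigl[\mathcal A^{\alpha_s}q(y_h)+F(y_h,\alpha_s)\bigr]ds+O(h^{3/2})
\label{eq:key}\\
&=h\inf_{a\in U}\{\mathcal A^aq(y_h)+F(y_h,a)\}+O(h^{3/2}).\notag
\end{align}
The expression in the last braces is continuous in $y_h$ uniformly in $a$.
Dividing by $h$ and letting $h\to0$, we find
\[
\lambda V(\bar y)\le\inf_{a\in U}\{\mathcal A^aq(\bar y)+F(\bar y,a)\}
=\inf_{a\in U}\{\mathcal A^a\phi(\bar y)+F(\bar y,a)\}
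+\varepsilon\operatorname{tr}\Gamma(\bar y).
\]
Letting $\varepsilon\to0$ gives the required inequality.

At a local minimum, take $\varepsilon<0$ and let $y_h$ minimize $V_h-q$. Then
\eqref{eq:touch} holds with $\ge$ in place of $\le$ and $-K$ in place of $K$.
The only inequality in \eqref{eq:key} is therefore reversed, and so is the
conclusion.
\end{proof}

\section*{Conclusions}

We have derived the viscosity property of \cite{BC}, under its original
hypotheses, from a discrete Bellman equation and one convergence estimate. The
link between them is Proposition \ref{prop:bracket}: after the noise is
shifted by one period, every admissible policy is a legitimate strategy in the
discrete problem.

The argument uses the structure of the model. The policy does not enter the
volatility, and the drift of $\log X$ depends only on the policy and on the
uncontrolled factor. We make no claim for models with controlled volatility.
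As in \cite{BC}, uniqueness of the viscosity solution is not asserted. The
verification theorem for classical solutions \cite[Theorem 5.2]{BC} is a
separate result, which we have neither used nor reproved.

\begin{thebibliography}{99}

\bibitem{BaSo} G.~Barles and P.~E. Souganidis.
Convergence of approximation schemes for fully nonlinear second order
equations. \emph{Asymptotic Anal.}, 4:271--283, 1991.

\bibitem{BS} E.~Bayraktar and M.~S\^{\i}rbu.
Stochastic Perron's method for Hamilton-Jacobi-Bellman equations.
\emph{SIAM J. Control Optim.}, 51:4274--4294, 2013.

\bibitem{BGS} J.~F. Bonnans, J.~Gianatti, and F.~J. Silva.
On the time discretization of stochastic optimal control problems: the dynamic
programming approach. \emph{ESAIM Control Optim. Calc. Var.}, 25:63, 2019.

\bibitem{BT} B.~Bouchard and N.~Touzi.
Weak dynamic programming principle for viscosity solutions.
\emph{SIAM J. Control Optim.}, 49:948--962, 2011.

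\bibitem{BC} M.~Brachetta and C.~Ceci.
A stochastic control approach to public debt management.
arXiv:2107.10491, 2021.

\bibitem{CH} A.~Cadenillas and R.~Huam\'an-Aguilar.
Explicit formula for the optimal government debt ceiling.
\emph{Ann. Oper. Res.}, 247:415--449, 2016.

\bibitem{CF} F.~Camilli and M.~Falcone.
An approximation scheme for the optimal control of diffusion processes.
\emph{RAIRO Mod\'el. Math. Anal. Num\'er.}, 29:97--122, 1995.

\bibitem{CD} I.~Capuzzo Dolcetta.
On a discrete approximation of the Hamilton-Jacobi equation of dynamic
programming. \emph{Appl. Math. Optim.}, 10:367--377, 1983.

\bibitem{CS} C.~Ceci and L.~Semerari.
Explicit solution to a government debt reduction problem: a stochastic control
approach. arXiv:2512.15296, 2025.

\bibitem{CTT} J.~Claisse, D.~Talay, and X.~Tan.
A pseudo-Markov property for controlled diffusion processes.
\emph{SIAM J. Control Optim.}, 54:1017--1029, 2016.

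\bibitem{ET} N.~El~Karoui and X.~Tan.
Capacities, measurable selection and dynamic programming. Part II: application
in stochastic control problems. arXiv:1310.3364, 2013.

\bibitem{FZ} R.~Fayvisovich and G.~\v{Z}itkovi\'c.
A framework for the dynamic programming principle and martingale-generated
control correspondences. arXiv:1801.10218, 2018.

\bibitem{Ferrari} G.~Ferrari.
On the optimal management of public debt: a singular stochastic control
problem. \emph{SIAM J. Control Optim.}, 56:2036--2073, 2018.

\bibitem{Friedman} A.~Friedman.
\emph{Differential Games}. Wiley-Interscience, 1971.

\bibitem{KS} I.~Karatzas and S.~E. Shreve.
\emph{Brownian Motion and Stochastic Calculus}. Springer, second edition, 1991.

\bibitem{Krylov} N.~V. Krylov.
\emph{Controlled Diffusion Processes}. Springer, 1980.

\bibitem{NR} M.~Nendel and M.~R\"ockner.
Upper envelopes of families of Feller semigroups and viscosity solutions to a
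class of nonlinear Cauchy problems. arXiv:1906.04430, 2019.

\bibitem{Pham} H.~Pham.
\emph{Continuous-time Stochastic Control and Optimization with Financial
Applications}. Springer, 2009.

\bibitem{VL} P.~Varaiya and J.~Lin.
Existence of saddle points in differential games.
\emph{SIAM J. Control}, 7:141--157, 1969.

\end{thebibliography}

\end{document}
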